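\documentclass[aps,pre,twocolumn]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\newcommand\Eq[1]{Eq.~(\ref{#1})}
\newcommand\Lmax{\Lambda_{0,\,\text{max}}}

\begin{document}

\title{Bounding the variance of Shannon entropy: a direct proof of the sharp limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When Shannon entropy is estimated from independent observations, its statistical uncertainty is governed by one parameter, the variance of the logarithm of the probabilities. For a given number of states, this parameter is known to be largest when one state dominates and all the others are equally likely. Earlier proofs classify the stationary points on the probability simplex and then compare them. The present work gives a proof of a few lines, in which the variance is bounded by the second moment about a suitable constant and the resulting sum is estimated term by term. The only calculus involved is the sign of one derivative in one variable. The exact maximum and all the maximizing distributions are obtained at once, with no separate analysis of the boundary.
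\end{abstract}

\maketitle

\section{Introduction}
\label{section:introduction}
Shannon entropy~\cite{Shannon1948} is used to quantify disorder in data as diverse as neural spike trains~\cite{Strong1998} and chaotic time series~\cite{BandtPompe}. In such applications the probabilities are unknown and are commonly replaced by observed rates, which gives the plug-in estimator $\widehat{H}$. Since an experiment often delivers just one value of $\widehat{H}$, it is desirable to have an error bar that holds whatever the underlying distribution is.

For $N$ independent observations of a system with $M$ states, Basharin~\cite{Basharin} and Harris~\cite{Harris} showed that the leading term of the variance of $\widehat{H}$ is $\Lambda_0/N$, where the variance parameter $\Lambda_0$, also called varentropy, depends on the distribution only. Ricci, Perinelli and Castelluzzo~\cite{Ricci2021} studied the plug-in estimator of $\Lambda_0$ and determined the maximum of $\Lambda_0$ for each $M$, together with the distributions that attain it. Their proof shows that a stationary point has at most two distinct probabilities, derives a transcendental equation for each multiplicity of these two values, orders the roots of these equations, and finally descends through the faces of the simplex.

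The same maximum had appeared earlier in thermodynamics, where $\Lambda_0$ is the heat capacity of a Gibbs state. Reeb and Wolf~\cite[Theorem~8]{ReebWolf} obtained it, including the equality cases, by means of Lagrange multipliers. Correa et al.~\cite{Correa2015} found it in their search for an optimal thermometer: they reduce the stationarity conditions to a two-level spectrum and then compare the possible degeneracies of the ground state. The result is still the benchmark in that field~\cite{Lopez2026}. Each of these proofs goes through the stationary points of a nonconcave function of many variables.

In the present work we prove the same theorem by bounding $\Lambda_0$ directly for an arbitrary distribution. We do not need to know that a maximum exists, to reduce the problem to two levels, or to compare multiplicities or support sizes. The ingredients are familiar. A variance never exceeds the second moment about a constant, a fact that underlies the usual proof of Popoviciu's inequality; as noted in Ref.~\cite{ReebWolf}, a nonsharp bound on $\Lambda_0$ via the second moment of $\ln s_i$ about zero is implicit in Ref.~\cite{Polyanskiy2010}. Measuring energies from the ground state is also standard~\cite{Correa2015}. Our contribution, which we have not found in the literature, is the observation that a suitable constant, measured from the ground state, makes the term-by-term estimate sharp.

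Section~\ref{section:parameter} fixes the notation. The whole proof is contained in Sec.~\ref{section:maxima}, which relies on no result of the works cited above. Section~\ref{section:properties} collects some consequences, and Sec.~\ref{section:conclusions} concludes the paper. An appendix deals with the plug-in estimator of $\Lambda_0$.

\section{Variance parameter $\Lambda_0$}
\label{section:parameter}
Let ${M \geqslant 2}$, and let $\mathbb{D}$ be the simplex of all distributions ${(s_1,\dots,s_M)}$, with ${s_i \geqslant 0}$ and ${\sum_i s_i = 1}$. The entropy and the variance parameter are
\begin{equation}
	\label{eq:definitions}
	H = -\sum_{i} s_i \ln s_i \, , \qquad
	\Lambda_0 = \sum_{i} s_i \ln^2 s_i - H^2 \, ,
\end{equation}
where states with ${s_i = 0}$ give no contribution. Thus $H$ and $\Lambda_0$ are the mean and the variance of $-\ln s_i$ when the state $i$ is drawn with probability $s_i$. Replacing each $s_i$ in \Eq{eq:definitions} with the rate $\widehat{p}_i$ observed in $N$ independent draws yields the plug-in estimators $\widehat{H}$ and $\widehat{\Lambda_0}$.

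\section{Sharp upper bound on the variance parameter $\Lambda_0$}
\label{section:maxima}
Let ${a > 1}$ be the solution of
\begin{equation}
	\label{eq:a}
	\frac{a-1}{a+1} \, e^{2a} = M - 1 \, .
\end{equation}
It exists and is unique, because the left-hand side increases continuously and strictly from $0$ to $\infty$ for ${a>1}$. We show that the maximum of $\Lambda_0$ on $\mathbb{D}$ is ${a^2-1}$, and we identify the distributions that attain it.

\subsection{An auxiliary function}
\label{subsection:function}
Consider the function
\begin{equation}
	\label{eq:g}
	g(x) \equiv \left[ (x-a+1)^2 - (a^2-1) \right] e^{-x} \, ,
\end{equation}
whose derivative is
\begin{equation*}
	g^\prime(x) = x \, (2a - x) \, e^{-x} \, .
\end{equation*}
On ${x \geqslant 0}$, the maximum of $g$ is therefore attained at ${x = 2a}$ and nowhere else. Moreover, ${g(0) = -2(a-1)}$ and ${g(2a) = 2(a+1)e^{-2a} > 0}$, so that \Eq{eq:a} reads
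\begin{equation}
	\label{eq:balance}
	g(0) + (M-1) \, g(2a) = 0 \, .
\end{equation}

\subsection{Upper bound on the whole probability simplex}
\label{subsection:bound}
Take any distribution in $\mathbb{D}$. Label the states so that $s_1$ is a largest probability and ${s_1,\dots,s_m}$ are the nonzero ones, ${m \leqslant M}$. For ${i \leqslant m}$, write
\begin{equation*}
	s_i = s_1 e^{-x_i} \, , \qquad x_1 = 0 \, , \qquad x_i \geqslant 0 \, .
\end{equation*}
Since $x_i$ and $-\ln s_i$ differ by a constant, $\Lambda_0$ is the variance of the $x_i$'s, and so it does not exceed their second moment about ${a-1}$. It follows that
\begin{align}
	\Lambda_0 - (a^2-1)
	&\leqslant \sum_{i=1}^{m} s_i \left[ (x_i - a + 1)^2 - (a^2-1) \right] \nonumber \\
	&= s_1 \Big[ g(0) + \sum_{i=2}^{m} g(x_i) \Big] \nonumber \\
	&\leqslant s_1 \Big[ g(0) + (M-1) \, g(2a) \Big] = 0 \, . \label{eq:chain}
\end{align}

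\subsection{Equality case and maximizing distributions}
\label{subsection:equality}
Because $g(2a)$ is positive and is the strict maximum of $g$, the last inequality in \Eq{eq:chain} is strict unless ${m = M}$ and ${x_2 = \dots = x_M = 2a}$. By normalization and \Eq{eq:a}, these conditions single out the distribution
\begin{align*}
	s_1 &= p_0 \equiv \frac{1}{1 + (M-1)e^{-2a}} = \frac{a+1}{2a} \, , \\
	s_i &= q_0 \equiv \frac{1-p_0}{M-1} \, , \qquad 2 \leqslant i \leqslant M \, .
\end{align*}
Conversely, for this distribution $x_i$ takes the values $0$ and $2a$ with probabilities $p_0$ and ${1-p_0}$, whence ${\Lambda_0 = (2a)^2 p_0 (1-p_0) = a^2 - 1}$. This completes the proof.

Setting ${\tilde{v} \equiv 1/a}$ and taking the logarithm of \Eq{eq:a} puts the result in the form given in Ref.~\cite{Ricci2021}.

\emph{For every ${M \geqslant 2}$, the equation
\begin{equation}
	\label{eq:v}
	v \ln \frac{1+v}{1-v} = 2 - v \ln (M-1)
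\end{equation}
has a single root $\tilde{v}$ in $(0,1)$, and the maximum of $\Lambda_0$ on $\mathbb{D}$ is
\begin{equation}
	\label{eq:maximum}
	\Lmax = \frac{1}{\tilde{v}^2} - 1 \, .
\end{equation}
It is attained by exactly $M$ distributions, namely those in which one state has probability $p_0$ and each of the others has probability $q_0$, where
\begin{equation}
	\label{eq:maximizers}
	p_0 = \frac{1+\tilde{v}}{2} \, , \qquad q_0 = \frac{1-\tilde{v}}{2(M-1)} \, .
\end{equation}}

\section{Properties of the maximum}
\label{section:properties}
\subsection{Dependence on the support size}
By \Eq{eq:a}, the number $a$ grows strictly and without bound as $M$ increases. Hence $\Lmax$ is strictly increasing in $M$, and ${p_0 \to 1/2}$ as ${M\to\infty}$. For ${M=3}$ one has ${a \cong 1.3273}$ and ${\Lmax \cong 0.762}$; for ${M=5}$ one has ${a \cong 1.4988}$ and ${\Lmax \cong 1.246}$. Both maxima match those reported in Ref.~\cite{Ricci2021}.

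To assess the growth, write ${a = \coth w}$ with ${w>0}$. Equation~(\ref{eq:a}) becomes ${\ln(M-1) = 2(a-w)}$, so that ${w \leqslant a}$ and
\begin{equation*}
	\Lmax - \tfrac{1}{4}\ln^2(M-1) = 2aw - w^2 - 1 \, .
\end{equation*}
The elementary inequalities ${1 < w \coth w < 1 + w^2/3}$, together with ${w \leqslant a}$, place the right-hand side strictly between $0$ and $1$. We recover the estimate of Reeb and Wolf~\cite{ReebWolf},
\begin{equation}
	\label{eq:growth}
	\tfrac{1}{4}\ln^2(M-1) < \Lmax < \tfrac{1}{4}\ln^2(M-1) + 1 \, ,
\end{equation}
and in particular ${\Lmax \sim \tfrac{1}{4}\ln^2 M}$.

\subsection{Distance from the maximum}
The mean of the $x_i$'s is ${H + \ln s_1}$, so the amount lost in the first inequality of \Eq{eq:chain} is ${(H + \ln s_1 - a + 1)^2}$. Keeping track of the second inequality as well gives the identity
\begin{align}
	\Lmax - \Lambda_0 &= \left( H + \ln s_1 - a + 1 \right)^2 \nonumber \\
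	&\quad + s_1 \sum_{i=2}^{M} \int_{x_i}^{2a} x \, (2a-x) \, e^{-x} \, dx \, , \label{eq:deficit}
\end{align}
where ${x_i = \infty}$ if ${s_i = 0}$. Every term on the right is non-negative, on whichever side of $2a$ each $x_i$ lies. Equation~(\ref{eq:deficit}) holds on all of $\mathbb{D}$, and thus complements the local expansion around the maxima given in Ref.~\cite{Ricci2021}.

\section{Conclusions}
\label{section:conclusions}
The maximum of $\Lambda_0$ and all its maximizers follow from \Eq{eq:chain}. In view of \Eq{eq:growth}, the leading term of the standard deviation of $\widehat{H}$ obeys
\begin{equation*}
	\sqrt{\frac{\Lambda_0}{N}} \leqslant \sqrt{\frac{a^2-1}{N}} < \sqrt{\frac{\ln^2(M-1) + 4}{4N}}
\end{equation*}
for every memoryless source with at most $M$ states.

The constants in the proof can be found without knowing the answer. To test a bound $b$ by means of the second moment about $c$, one is led to the function ${[(x-c)^2 - b]e^{-x}}$, which has a local minimum at ${c + 1 - \sqrt{1+b}}$ and a local maximum at ${c + 1 + \sqrt{1+b}}$. Placing the minimum at ${x=0}$ gives ${c = a-1}$ and ${b = a^2-1}$ for some $a$, and \Eq{eq:balance} then fixes $a$. The most probable state contributes the value at the minimum, while no other state can contribute more than the value at the maximum. This is why the maximizers have a single dominant state.

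\appendix
\section{Asymptotics of $\widehat{\Lambda_0}$ and vanishing of $\Gamma$ at the maxima}
\label{section:appendix}
For completeness, we recover the statements of Ref.~\cite{Ricci2021} on the estimator $\widehat{\Lambda_0}$. The argument is the standard delta method~\cite{vanderVaart}, and it is not used in Sec.~\ref{section:maxima}.

Let all the $s_i$'s be positive, and set ${u_i \equiv \ln s_i + H + 1}$ and ${\epsilon_i \equiv \widehat{p}_i - s_i}$. Since ${\sum_i \epsilon_i = 0}$, Taylor's formula applied to \Eq{eq:definitions} gives
\begin{align*}
	\widehat{\Lambda_0} - \Lambda_0 &= \sum_i u_i^2 \epsilon_i + \sum_i \frac{u_i}{s_i} \epsilon_i^2 \\
	&\quad - \Big( \sum_i \epsilon_i \ln s_i \Big)^2 + O\left( \|\epsilon\|^3 \right) \, .
\end{align*}
The remainder estimate holds for all ${\widehat{p} \in \mathbb{D}}$, because $\Lambda_0$ is smooth near $s$ and bounded on $\mathbb{D}$. The vector $\epsilon$ is the average of $N$ independent, bounded and centered vectors, so ${\E \|\epsilon\|^k = O(N^{-k/2})}$ for each ${k \geqslant 1}$. Its covariance is ${\E(\epsilon_i \epsilon_j) = (\delta_{i,j} s_i - s_i s_j)/N}$. Taking expected values and using ${\sum_i s_i u_i = 1}$, we find that the bias is ${\gamma/N + O(N^{-3/2})}$, with
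\begin{equation*}
	\gamma = \sum_i u_i - 1 - \Lambda_0 \, .
\end{equation*}

The linear term $\sum_i u_i^2 \epsilon_i$ is the average of $N$ independent, identically distributed, centered variables of variance
\begin{equation*}
	\Gamma = \sum_i s_i u_i^4 - \Big( \sum_i s_i u_i^2 \Big)^2 \, ,
\end{equation*}
and the rest of the expansion has mean square $O(N^{-2})$. By the Cauchy--Schwarz inequality, the variance of $\widehat{\Lambda_0}$ is ${\Gamma/N + O(N^{-3/2})}$. By the central limit theorem, ${\sqrt{N}\,(\widehat{\Lambda_0} - \Lambda_0)}$ converges in distribution to ${\mathcal{N}(0,\Gamma)}$.

At a maximum of $\Lambda_0$, \Eq{eq:deficit} yields ${H + \ln s_1 = a - 1}$, so that ${u_i = a - x_i = \pm a}$. Then $u_i^2$ does not depend on $i$, and ${\Gamma = 0}$. The linear term vanishes identically, and the variance of $\widehat{\Lambda_0}$ is $O(N^{-2})$, in agreement with the simulations of Ref.~\cite{Ricci2021}.

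\begin{thebibliography}{99}

\bibitem{Shannon1948}
C.~E. Shannon, A mathematical theory of communication, Bell Syst. Tech. J. \textbf{27}, 379 (1948).

\bibitem{Strong1998}
S.~P. Strong, R.~Koberle, R.~R. de Ruyter van Steveninck, and W.~Bialek, Entropy and information in neural spike trains, Phys. Rev. Lett. \textbf{80}, 197 (1998).

\bibitem{BandtPompe}
C.~Bandt and B.~Pompe, Permutation entropy: A natural complexity measure for time series, Phys. Rev. Lett. \textbf{88}, 174102 (2002).

\bibitem{Basharin}
G.~P. Basharin, On a statistical estimate for the entropy of a sequence of independent random variables, Theory Probab. Appl. \textbf{4}, 333 (1959).

\bibitem{Harris}
B.~Harris, The statistical estimation of entropy in the non-parametric case, in \emph{Topics in Information Theory}, edited by I.~Csisz\'ar and P.~Elias (North-Holland, Amsterdam, 1977), p.~323.

\bibitem{Ricci2021}
L.~Ricci, A.~Perinelli, and M.~Castelluzzo, Estimating the variance of Shannon entropy, Phys. Rev. E \textbf{104}, 024220 (2021).

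\bibitem{ReebWolf}
D.~Reeb and M.~M. Wolf, Tight bound on relative entropy by entropy difference, IEEE Trans. Inf. Theory \textbf{61}, 1458 (2015), arXiv:1304.0036.

\bibitem{Correa2015}
L.~A. Correa, M.~Mehboudi, G.~Adesso, and A.~Sanpera, Individual quantum probes for optimal thermometry, Phys. Rev. Lett. \textbf{114}, 220405 (2015), arXiv:1411.2437.

\bibitem{Lopez2026}
J.~L\'opez Gonz\'alez, M.~Mehboudi, A.~Sanpera, and M.~Garc\'ia D\'iaz, Quantum thermometry with $k$-local Hamiltonians, arXiv:2611.18327 (2026).

\bibitem{Polyanskiy2010}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory \textbf{56}, 2307 (2010).

\bibitem{vanderVaart}
A.~W. van der Vaart, \emph{Asymptotic Statistics} (Cambridge University Press, Cambridge, 1998), Chap.~3.

\end{thebibliography}

\end{document}
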